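# Sharp Thresholds for the Long-Time Error of Optimal Transport Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Jarrah, Hosseini, Jin, Martino, and Taghvaei bounded the error of the optimal transport filter for stable models with Lipschitz transport maps. Their bound is uniform in time only when a product $K$ of Lipschitz constants is small, a restriction they conjectured to be an artifact. We show that it cannot be removed, and we find the exact thresholds in the Wasserstein-1 metric on bounded state spaces. Suppose that the exact filter contracts by $1-\lambda$ at every step and that each learned map has error at most $\varepsilon$ on its own training distribution. The worst-case long-time error is then of order $\varepsilon$ for $K<\lambda$. For $\lambda\le K<K_c$ it is of order $\varepsilon^{\theta_*}$, up to logarithms, and for $K>K_c$ it is of order one. The exponent $\theta_*$ solves an explicit equation, and $K_c/\lambda$ tends to Euler's number as $\lambda\to0$. The transport filter attains these rates. The lower bounds hold for every algorithm that accesses the sensor only by simulation, on models with a scalar state and an observation dimension logarithmic in the simulation budget.

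**Key words.** Nonlinear filtering, Optimal transport, Simulation based inference, Minimax lower bounds.

**MSC codes.** 60G35, 49Q22, 62C20.

## 1. Introduction

This article determines how much the small errors of a learned Bayesian update can accumulate over time. Consider the hidden Markov model
$$
U_0\sim\pi^0,\qquad U_t\sim a(\cdot\mid U_{t-1}),\qquad Y_t\sim h(\cdot\mid U_t).
$$
The posterior $\pi^t$ of $U_t$ given $Y_1,\dots,Y_t$ satisfies $\pi^t=\mathcal T_{Y_t}\pi^{t-1}$. Here $\mathcal T_y$ first applies the forecast $\mathcal A\mu=\int a(\cdot\mid u)\,d\mu(u)$ and then conditions on the observation $y$.

The optimal transport filter (OTF) [2, 4] replaces conditioning by a conditional Brenier map fitted to simulations. The map is trained on observations predicted by the current approximation $\widehat\pi^{t-1}$, but it is evaluated at the real observation. An existing error therefore moves the next map away from its training data.

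The analysis in [1, Thm. 3.7(2)] controls this feedback through Lipschitz continuity. Let $L$ be the Lipschitz constant of the maps in $y$. Let $C'$ be the Lipschitz constant of the predicted observation law as a function of the previous posterior, and put
$$
K=2LC'.
$$
Suppose that the exact filter forgets at rate $1-\lambda$ with prefactor $S$, and that each map has error $\varepsilon$ on its training distribution. The resulting bound in the Wasserstein-1 metric is
$$
\mathbb E\,W_1(\widehat\pi^t,\pi^t)\lesssim \max(1,\varrho^t)\,\varepsilon,\qquad \varrho=SK+1-\lambda\ne1. \tag{1.1}
$$
It is conjectured in [1, Rem. 3.8] that the restriction $SK\le\lambda$, imposed for uniformity in time, comes from the proof rather than from the problem. We read this as the assertion that a time-uniform bound of order $\varepsilon$ holds without it. That assertion is false. However, a weaker form of time-uniform accuracy survives up to a second threshold.

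### 1.1. Summary of contributions

Results (i) and (ii) concern the $W_1$ metric, bounded state spaces, and the worst case over models of arbitrary observation dimension. Their lower bounds apply to every algorithm that makes finitely many calls to a simulator of $h$ and has no other access to it.

(i) ***The exact growth rate.*** For every $S\ge1$ we find the best possible base of the exponential in (1.1) (Theorem 2.2). For $S=1$ it is exactly $\varrho$, including the factor 2 in $K$.

(ii) ***A second threshold and a fractional rate.*** For $S=1$ we show that the best achievable long-time error is
$$
\begin{cases}
\varepsilon, & K<\lambda,\\
\varepsilon^{\theta_*}\ \text{up to a factor }\log^2(1/\varepsilon), & \lambda\le K<K_c,\\
1, & K>K_c,
\end{cases}
\qquad
K_c=\begin{cases}\mathrm e\,r\log(1/r), & r\ge1/\mathrm e,\\ 1,& r\le 1/\mathrm e,\end{cases} \tag{1.2}
$$
where $r=1-\lambda$ (Theorem 2.3). The middle regime gives a time-uniform guarantee for the unmodified OTF in a range where (1.1) diverges.

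(iii) ***A smooth counterexample.*** The models behind (i) and (ii) satisfy the slow-rate hypotheses of [1], and we do not impose its Poincaré inequalities on them. A separate scalar example, with $K=12$, satisfies the fast-rate hypotheses as well. There OTF with $N$ samples has one-step error $O(N^{-1/2})$ and filtering error of order one after $O(\log N)$ steps (Proposition 2.5).

### 1.2. Literature survey

Deriving time-uniform bounds from filter stability is classical for particle filters [5]. It was carried over to OTF in [2, 1], and [1] is the closest work to ours. We reuse its telescoping decomposition and its Lipschitz estimate. Training offline on stationary trajectories [3] removes the mismatch between simulated and real observations, but requires learning a map from a whole window of observations. Finite-horizon convergence of transport ensemble filters to their mean-field limits is proved in [7]. Error propagation in general approximate Bayesian updating is studied in [11].

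The closest lower bounds in spirit are those of Simchowitz, Pfrommer, and Jadbabaie [10], who prove exponential compounding of errors in imitation learning. In their stable setting the learned policy is restricted, and the results do not concern filtering.

Three of our tools are classical. The moment equation $\mathbb EA^\theta=1$ and the associated change of measure come from the theory of random linear recursions [8, 6]. We compare two indistinguishable experiments, following Le Cam [9]. Our sensor is a homophonic substitution cipher, which gives each symbol many interchangeable codewords.

### 1.3. Notation

We write $r=1-\lambda\in(0,1)$, use $\#$ for pushforwards, and let $\lfloor v\rfloor_\delta=\delta\lfloor v/\delta\rfloor$. Norms on finite-dimensional spaces are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K,r,S$ and on any fixed auxiliary parameters, and never on $\varepsilon$, time, sample size, budget, or dimension.

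### 1.4. Outline of the article

Section 2 states the results and explains the mechanism behind them. Section 3 lists what remains open. Complete proofs are in the Supplementary Materials (SM).

## 2. Error thresholds for OTF

### 2.1. Problem setup

Let $h(y\mid u)$ be a density with respect to a $\sigma$-finite measure on the observation space $\mathcal Y$. Write
$$
q_\mu(y)=\int h(y\mid u)\,d\mathcal A\mu(u)
$$
for the predictive density, and also for the corresponding law. Where $q_\mu(y)=0$, a version of $\mathcal T_y\mu$ is fixed as part of the model.

We study the idealized OTF of [1], with a class $\mathcal F$ of potentials convex in $u$. It starts from $\widehat\pi^0=\pi^0$. At time $t$, let $\widehat\eta^t=\mathcal A\widehat\pi^{t-1}$, and let $\widehat\nu^t$ be the law of $(y,u)$ when $u\sim\widehat\eta^t$ and $y\sim h(\cdot\mid u)$. From fresh independent samples $(y_i,u_i)\sim\widehat\nu^t$ and $v_i\sim\widehat\eta^t$, the algorithm computes
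$$
\widehat\phi_t\in\operatorname*{arg\,min}_{\phi\in\mathcal F}\ \sum_{i=1}^N\big[\phi(y_i,v_i)+\phi^*(y_i,u_i)\big],
\qquad
\widehat\pi^t=\nabla_u\widehat\phi_t(Y_t,\cdot)\#\widehat\eta^t. \tag{2.1}
$$
The conjugate is taken in $u$, and ties are broken by a fixed measurable rule.

Let $\nabla_u\phi_t^\dagger(y,\cdot)$ be the Brenier map from $\widehat\eta^t$ to $\mathcal T_y\widehat\pi^{t-1}$. Define the pointwise error and the *one-step error* by
$$
f_t(y)=\|\nabla_u\widehat\phi_t(y,\cdot)-\nabla_u\phi_t^\dagger(y,\cdot)\|_{L^2(\widehat\eta^t)},
\qquad
\Delta_t=\|f_t\|_{L^2(q_{\widehat\pi^{t-1}})}.
$$

**Assumption 2.1.** The following hold with $S\ge1$, $K>0$, and $\varepsilon>0$.

1. For all $k\ge1$, all $y_1,\dots,y_k\in\mathcal Y$, and all probability measures $\mu,\mu'$,
$$
W_1(\mathcal T_{y_k}\cdots\mathcal T_{y_1}\mu,\ \mathcal T_{y_k}\cdots\mathcal T_{y_1}\mu')\le Sr^k\,W_1(\mu,\mu').
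$$
2. The maps $\nabla_u\widehat\phi_t(\cdot,u)$ and $\nabla_u\phi_t^\dagger(\cdot,u)$ are $L$-Lipschitz for all $t,u$. Moreover, $W_1(q_\mu,q_{\mu'})\le C'W_1(\mu,\mu')$ for all $\mu,\mu'$, and $2LC'\le K$.
3. $\mathbb E\Delta_t\le\varepsilon$ for all $t$.
4. All $\pi^t$ and $\widehat\pi^t$ are supported in a fixed set of diameter at most 10.

Conditions 1 and 2 are Assumptions 3.1 and 3.6 of [1] for the metric $W_1$. The former is printed there with the factor $C_{\rm stab.}r^{k+1}$, while its proofs use $C_{\rm stab.}r^k$. Our examples satisfy the printed form with $C_{\rm stab.}=S/r$. Condition 3 is what the statistical theorems of [1] supply. The number 10 is immaterial, since states and observations can be rescaled together.

An *algorithm with budget $B$* knows $\pi^0$, $a$, $\mathcal Y$, and $\mathcal F$, and sees $Y_1,\dots,Y_t$. It may draw $B$ samples from $h(\cdot\mid u)$ at adaptively chosen states $u$. It may use unlimited computation and randomness, and it returns any probability measure $\widetilde\pi$. Define
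$$
\mathcal R_t(\varepsilon)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\,W_1(\widetilde\pi,\pi^t),
$$
where the supremum is over all $(\pi^0,a,h,\mathcal F)$, in any dimensions, that satisfy Assumption 2.1.

Whenever $\mathcal R_t$ appears, $N\ge1/\varepsilon$ and $Nt\le B<\infty$ are arbitrary. This covers both the slow and the fast rate of [1], and it makes OTF one of the competing algorithms.

### 2.2. Statement of main results and overview of proofs

#### 2.2.1. Growth rate

Let $\varrho_*$ be the larger root of
$$
(z-K)(z-r)=SKr.
$$
Then $\varrho_*\le\varrho=SK+r$, with equality when $S=1$.

**Theorem 2.2.** *Under Assumption 2.1, OTF satisfies*
$$
\mathbb E\,W_1(\widehat\pi^t,\pi^t)\le C\varepsilon\sum_{k=0}^{t-1}\varrho_*^k .
$$
*Conversely, for each $0<\varrho'<\varrho_*$ there is $c>0$ such that*
$$
\mathcal R_t(\varepsilon)\ge c\,\varepsilon\,(\varrho')^t\qquad\text{for }1\le t\le c\log(1/\varepsilon).
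$$

Thus a time-uniform bound $C\varepsilon$ holds when $K(\lambda+Sr)<\lambda$. When $K(\lambda+Sr)>\lambda$, no algorithm achieves such a bound over the whole class.

#### 2.2.2. Long-time error

Theorem 2.2 does not say where the growth stops. To answer this for $S=1$, define
$$
\Lambda_p(\theta)=p\,(K/p)^\theta+(1-p)\,r^\theta,\qquad \Lambda(\theta)=\sup_{0<p\le1}\Lambda_p(\theta). \tag{2.2}
$$
With $K_c$ as in (1.2), Lemma A.1 shows that $K_c>\lambda$. It also shows that, for $\lambda\le K<K_c$, the equation $\Lambda(\theta)=1$ has a unique root $\theta_*\in(0,1]$. This root equals 1 at $K=\lambda$. For $\lambda<K<K_c$ it is smaller than 1 and satisfies
$$
K=\frac{r^{1-\theta_*}-r}{\theta_*(1-\theta_*)^{1/\theta_*-1}}. \tag{2.3}
$$

**Theorem 2.3.** *Let $S=1$. For all $\varepsilon\le c$ and $t\ge C\log(1/\varepsilon)$:*

1. *If $K<\lambda$, then $c\varepsilon\le\mathcal R_t(\varepsilon)\le C\varepsilon$.*
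2. *If $\lambda\le K<K_c$, then $c\,\varepsilon^{\theta_*}\le\mathcal R_t(\varepsilon)\le C\varepsilon^{\theta_*}\log^2(1/\varepsilon)$.*
3. *If $K>K_c$, then $c\le\mathcal R_t(\varepsilon)\le10$.*

*OTF attains the upper bounds at every $t\ge1$. Moreover, if $\theta\in(0,1)$ and $\Lambda(\theta)<1$, then conditions 1–3 of Assumption 2.1 alone give*
$$
\sup_t\mathbb E\big[W_1(\widehat\pi^t,\pi^t)^\theta\big]\le\frac{6\,\varepsilon^\theta}{(1-\Lambda(\theta))^2}. \tag{2.4}
$$

For example, $r=0.81$ gives the thresholds $\lambda=0.19$ and $K_c\approx0.464$. At $K=0.36$ we have $\theta_*=1/2$. A one-step error $N^{-1/2}$ then becomes a worst-case long-time error $N^{-1/4}$, up to logarithms. By (2.4), the error in the middle regime is still $O(\varepsilon)$ in probability, uniformly in time. The loss in the mean comes from rare large excursions.

The upper bound rests on a consequence of uniform stability. If an observation is much more likely under the true posterior than under the approximate one, then the exact update almost erases their difference (Lemma A.2). At the remaining observations, a change of measure shows that the learned map is accurate. Hence the inherited error and the feedback error essentially occur on disjoint events. If the surprising event has probability $p$, the error is multiplied by at most $r$ outside it and by about $K/p$ on average inside it. This produces (2.2).

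The lower bound realizes exactly these two multipliers. With probability $p$, the sensor reveals the state, but only to someone who knows a secret key. Without the key, the state must be inferred from its predecessor, and any error is multiplied by $K/p$. At the other times, errors contract by $r$. We couple two trajectories that the algorithm cannot distinguish and whose separation follows this random product.

**Remark 2.4.** The lower bounds use time-invariant models with a scalar state, observations in a fixed ball of dimension $O(\log(B/\varepsilon))$, and a convex two-parameter class $\mathcal F$. The model depends on $\varepsilon$, $t$, and $B$. Assumptions 2.4 and 2.6 of [1] hold, with uniform bounds on all constants entering its slow rate. The class has a nonzero approximation bias of size $O(\varepsilon)$, which [1] permits. Enlarging the class does not help, because the lower bounds apply to all algorithms.

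### 2.3. An example application

We now show that the Poincaré inequalities required for the fast rate of [1] do not rescue the conjecture. Let $N=9^n$, $\sigma=3^{-n}$, and $\psi(u)=\max(-1,\min(1,3u))$. Consider the scalar model
$$
U_0=0,\qquad U_t=\psi(U_{t-1})+\sigma V_t,\qquad Y_t=U_t+\varsigma Z_t, \tag{2.5}
$$
with independent standard logistic $V_t$ and standard Gaussian $Z_t$. Take the fixed class $\mathcal F=\{u^2/8+bu:|b|\le1\}$.

**Proposition 2.5.** *Fix $r\in(0,1)$ and let $\varsigma=\varsigma(n,r)>0$ be sufficiently small. Then (2.5) satisfies conditions 1–3 of Assumption 2.1 with $S=1$, $K=12$, and $\varepsilon=CN^{-1/2}$. It also satisfies Assumptions 2.4, 2.6, and 2.9 of [1], with $\widetilde q=0$, constants independent of $N$ and $t$, and approximation bias at most $CN^{-1/2}$ in $L^2$. Nevertheless,*
$$
\mathbb E\,W_1(\widehat\pi^n,\pi^n)\ge c.
$$

The maps in this class ignore the observation altogether. They have small bias because the filter's own forecast is narrow, even when it is far from the true state. The proof is in SM C.

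## 3. Conclusion

For filters that contract in $W_1$ at every step, the threshold $K=\lambda$ of [1] is the exact boundary for preserving the one-step rate. The larger value $K_c$ is the exact boundary for time-uniform consistency, and the optimal exponent between the two is $\theta_*$. Under Assumption 2.1, no algorithm that only simulates the sensor improves on the worst-case long-time rates of OTF by more than logarithmic factors.

We have not determined the behavior at $K=K_c$, the exact logarithmic factor, or the long-time exponent for $S>1$. It also remains open whether Poincaré inequalities, zero bias, or a fixed observation dimension change the thresholds.

# Supplementary Materials

## A. Proofs of the upper bounds

### A.1. Preliminary estimates

**Lemma A.1.** *We have $\lambda<K_c\le1$, and the following hold.*

1. *If $K>K_c$, there is $p\in(0,1)$ with $\Lambda_p'(0)>0$.*
2. *If $\lambda\le K<K_c$, then $\Lambda=1$ has a unique root $\theta_*\in(0,1]$, and $\Lambda<1$ on $(0,\theta_*)$. The root is 1 exactly when $K=\lambda$.*
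3. *If $\lambda<K<K_c$, then (2.3) holds, and there is $p\in(0,1)$ with $\Lambda_p(\theta_*)=1$ and $\Lambda_p'(\theta_*)>0$.*

*Proof.* The concave function
$$
\chi(p)=\Lambda_p'(0)=p\log(K/p)+(1-p)\log r
$$
is maximized at $p_0=\min(1,K/(\mathrm e r))$. Its maximum is $K/(\mathrm e r)+\log r$ when $K\le\mathrm e r$, and $\log K$ otherwise. This is strictly increasing in $K$ and vanishes at $K_c$. Statement 1 follows, using continuity if $p_0=1$.

At $K=\lambda$, Jensen's inequality gives $\chi(p_0)\le\log(K+(1-p_0)r)<0$, so $K_c>\lambda$. Also $K_c\le1$, because $r\log(1/r)\le1/\mathrm e$.

For $0<\theta<1$, the function $p\mapsto\Lambda_p(\theta)$ is concave, with maximizer
$$
p_\theta=\min\big(1,\ (K/r)(1-\theta)^{1/\theta}\big).
$$
Since $p_\theta\to p_0>0$ as $\theta\to0$, we get $\Lambda(\theta)=1+\theta\chi(p_0)+o(\theta)$. The function $\Lambda$ is finite, convex, and lower semicontinuous on $[0,1]$, hence continuous. Since $\Lambda(1)=K+r$, statement 2 follows.

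For statement 3, take $p=p_{\theta_*}$. Then $p<1$, because $\Lambda_1(\theta_*)=K^{\theta_*}<1$. Substituting $p$ into $\Lambda_p(\theta_*)=1$ gives (2.3). Finally, $\Lambda_p$ is convex and smaller than 1 on $(0,\theta_*)$, so $\Lambda_p'(\theta_*)>0$. ∎

**Lemma A.2 (Forgetting at surprising observations).** *Suppose condition 1 holds with $S=1$. If $R>0$ and $q_\mu(y)>R\,q_{\mu'}(y)$, then*
$$
W_1(\mathcal T_y\mu,\mathcal T_y\mu')\le\frac rR\,W_1(\mu,\mu').
$$

*Proof.* Put $\mu_s=(1-s)\mu'+s\mu$ for $0<s<1$. Bayes' rule gives
$$
\mathcal T_y\mu_s=(1-\omega)\mathcal T_y\mu'+\omega\mathcal T_y\mu,
\qquad
\omega=\frac{s\,q_\mu(y)}{(1-s)q_{\mu'}(y)+s\,q_\mu(y)}.
$$
This remains valid when $q_{\mu'}(y)=0$. By Kantorovich duality, $W_1$ is homogeneous in the difference of its arguments. Condition 1 for the pair $(\mu_s,\mu')$ therefore reads
$$
\omega\,W_1(\mathcal T_y\mu,\mathcal T_y\mu')\le rs\,W_1(\mu,\mu').
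$$
As $s\to0$, the ratio $s/\omega$ tends to $q_{\mu'}(y)/q_\mu(y)<1/R$. ∎

Write $d_t=W_1(\widehat\pi^t,\pi^t)$. Let $\mathbb E_t$ denote expectation conditional on $Y_1,\dots,Y_{t-1}$ and all training samples through time $t$. Under this conditioning, $Y_t$ has law $q_{\pi^{t-1}}$. The function $f_t$ is $2L$-Lipschitz, and its mean under $q_{\widehat\pi^{t-1}}$ is at most $\Delta_t$. Hence, as in [1],
$$
W_1(\widehat\pi^t,\mathcal T_{Y_t}\widehat\pi^{t-1})\le f_t(Y_t),
\qquad
\mathbb E_tf_t(Y_t)\le\Delta_t+Kd_{t-1}. \tag{A.1}
$$

### A.2. Upper bound in Theorem 2.2

Telescoping and condition 1 give
$$
d_t\le f_t(Y_t)+S\sum_{\tau<t}r^{t-\tau}f_\tau(Y_\tau).
$$
Let $F_t$ and $G_t$ be the expectations of the two terms on the right, with $F_0=G_0=0$. By (A.1), entrywise,
$$
\binom{F_t}{G_t}\le\mathsf M_0\binom{F_{t-1}}{G_{t-1}}+\binom{\varepsilon}{0},
\qquad
\mathsf M_p:=\begin{pmatrix}K&K\\(1-p)Sr&(1-p)r\end{pmatrix}. \tag{A.2}
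$$
The positive matrix $\mathsf M_0$ has Perron eigenvalue $\varrho_*$, so $\|\mathsf M_0^k\|\le C\varrho_*^k$. Iterating (A.2) proves the bound. ∎

### A.3. Upper bounds in Theorem 2.3

Case 1 follows from Theorem 2.2, and case 3 from condition 4. We next prove (2.4).

Fix $R>0$ and write $d=d_{t-1}$. Let
$$
E=\{q_{\pi^{t-1}}(Y_t)>R\,q_{\widehat\pi^{t-1}}(Y_t)\},\qquad p=\mathbb E_t\mathbf 1_E.
$$
Condition 1, Lemma A.2, and subadditivity of $x\mapsto x^\theta$ give
$$
d_t^\theta\le(rd)^\theta\mathbf 1_{E^c}+(d/R)^\theta+f_t(Y_t)^\theta.
$$
On $E^c$ we change measure to get $\mathbb E_t[f_t(Y_t)\mathbf 1_{E^c}]\le R\Delta_t$. On $E$ we use (A.1). Jensen's and Hölder's inequalities then yield
$$
\mathbb E_t[f_t(Y_t)^\theta\mathbf 1_{E^c}]\le(R\Delta_t)^\theta,
\qquad
\mathbb E_t[f_t(Y_t)^\theta\mathbf 1_E]\le p^{1-\theta}(\Delta_t+Kd)^\theta.
$$
Whatever the value of $p\in[0,1]$, we have $(1-p)r^\theta+p^{1-\theta}K^\theta\le\Lambda(\theta)$. Therefore
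$$
\mathbb E d_t^\theta\le\big(\Lambda(\theta)+R^{-\theta}\big)\,\mathbb E d_{t-1}^\theta+(1+R^\theta)\,\varepsilon^\theta.
$$
Choose $R^\theta=2/(1-\Lambda(\theta))$ and iterate from $d_0=0$. This proves (2.4).

In case 2, convexity gives $1-\Lambda(\theta)\ge c(\theta_*-\theta)$ on $[\theta_*/2,\theta_*]$. Condition 4 gives $d_t\le10\,d_t^\theta$. Taking $\theta=\theta_*-1/\log(1/\varepsilon)$ in (2.4) completes the proof. ∎

## B. Proofs of the lower bounds

Fix $p\in(0,1)$. Constants in this section may depend on $p$, which is chosen in SM B.4 and B.5.

### B.1. The models

Let $1/\sigma$ be a positive even integer, and put
$$
\delta=\sigma^2,\qquad \mathbb H=\delta\mathbb Z\cap[0,1),\qquad \mathbb G=\delta\mathbb Z\cap[0,2).
$$
Every $u\in[0,4)$ has a unique expansion
$$
u=2j+g+\delta w+\delta^2o,\qquad j\in\{0,1\},\quad g\in\mathbb G,\quad w\in\mathbb H,\quad o\in[0,1).
$$
We call $j$ the *mode*. A *cell* is an interval on which $(j,g,w)$ is fixed. Define piecewise affine functions from $\mathbb R$ to $[0,1/2]$ by
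$$
\Psi_0(u)=\operatorname{dist}\big(ru+(S-1)r(u-2)_+,\ \mathbb Z\big),
\qquad
\Psi_1(u)=\operatorname{dist}\Big(\frac{Ku}{2p},\ \mathbb Z\Big).
$$

**Dynamics.** The state space is $\mathbb R$, and $U_0=0$. At time $t$, independently draw $j_t\sim\mathrm{Bernoulli}(p)$, $w_t$ uniform on $\mathbb H$, and $V_t,o_t$ uniform on $[0,1)$. Set
$$
\xi_t=\lfloor\Psi_{j_t}(U_{t-1})+\sigma V_t\rfloor_\delta,\qquad g_t=w_t+\xi_t.
$$
Independently, with probability $\delta$, a *reset* replaces $g_t$ by a uniform element of $\mathbb G$. Finally, put $U_t=2j_t+g_t+\delta w_t+\delta^2o_t$. Every forecast then has a density that is positive on $[0,4)$, constant on each cell, and zero elsewhere.

**Sensor.** For horizon $t$ and budget $B$, put $M=4t(t+B)$ and $m=\lceil\log_2(M/\delta)\rceil$. Choose a set $\mathcal Z$ of $M/\delta$ points in the ball of radius 20 in $\mathbb R^m$, with mutual distances at least 10. Such a set exists by volume comparison.

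A *key* is a bijection $\kappa:\mathbb H\times\{1,\dots,M\}\to\mathcal Z$. At a state with digits $(j,g,w)$, the sensor draws a uniform index $\iota\in\{1,\dots,M\}$ and returns
$$
y=\big(x,\ 10j,\ \kappa(w,\iota)\big),\qquad x=w+j(w-g).
$$
At states outside $[0,4)$ it acts as at 0. In the absence of a reset,
$$
x_t=w_t-j_t\xi_t,\qquad g_t=x_t+(1+j_t)\xi_t. \tag{B.1}
$$

Let $\mathcal Y$ be the product of $(-2,2)$ with the union of the open unit balls centered at $(10j,z)$, for $j\in\{0,1\}$ and $z\in\mathcal Z$. Its components are at distance at least 8 from each other. Every $y\in\mathcal Y$ determines $x$ and $j$ and, through the key, $w$.

**Hypothesis class.** Let $\mathcal F$ consist of the potentials
$$
\phi_b(y,u)=\frac\sigma2u^2+(x+b_j)u,\qquad b=(b_0,b_1)\in[0,3]^2.
$$
None of $\pi^0$, $a$, $\mathcal Y$, or $\mathcal F$ depends on the key.

### B.2. Verification of the assumptions

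**Lemma B.1.** *For all sufficiently small $\varepsilon$, one can choose $\sigma\in[c\varepsilon,\varepsilon]$ so that Assumption 2.1 holds for every key and every $N\ge1/\varepsilon$.*

*Proof.* Let $V$ be uniform on $[0,1)$. Since $\sigma/\delta$ is an integer, $\mathbb E\lfloor v+\sigma V\rfloor_\delta=v+(\sigma-\delta)/2$. By monotonicity in $v$,
$$
\mathbb E\big|\lfloor v+\sigma V\rfloor_\delta-\lfloor v'+\sigma V\rfloor_\delta\big|=|v-v'|. \tag{B.2}
$$

*Stability.* An observation in mode 1 identifies the cell. Thus $\mathcal T_y\mu$ is uniform on
$$
2+(2w-x)+\delta w+[0,\delta^2), \tag{B.3}
$$
whatever $\mu$ is. An observation in mode 0 identifies only $(j,w)$, which is independent of the previous state. Thus $\mathcal T_y\mu$ is the law of one step from $\mu$ with these values of $(j,w)$ prescribed. We use the same descriptions to define $\mathcal T_y$ at those $y\in\mathcal Y$ that the sensor never produces.

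By (B.2), an update in mode 0 is $Sr$-Lipschitz in $W_1$. Its output is supported in $[0,2)$, where $\Psi_0$ is $r$-Lipschitz. Each further update in mode 0 therefore contracts by $r$, and any update in mode 1 makes the two measures equal. This proves condition 1.

*Lipschitz constants and supports.* In one dimension, the Brenier map is the target quantile function composed with the source distribution function. Within a component of $\mathcal Y$, the target is constant in mode 0 and is translated by $-x$ in mode 1. All targets lie in $[0,7]$, while different components are at distance at least 8. Hence $\nabla_u\phi_t^\dagger$ is 1-Lipschitz in $y$.

The same holds for $\nabla_u\phi_b=\sigma u+x+b_j$, which changes by at most 7 between components. Thus $L=1$.

Now run one step from two states $u,u'$ with the same randomness. The observations differ only in $x$, and only in mode 1. By (B.2), their expected distance is at most $p\cdot\frac K{2p}|u-u'|$. Thus $C'=K/2$, which proves condition 2. All $\pi^t$ and $\widehat\pi^t$ are supported in $[-2,7]$, which proves condition 4.

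*One-step error.* Condition on any history before time $t$. The measure $\widehat\pi^{t-1}$ is supported in an interval of length at most $4\sigma$. Pick $\bar u$ in that interval and set
$$
\bar b_j=2j+(1+j)\Psi_j(\bar u)\in[0,3].
$$
By (B.1), a sample $(y,u)\sim\widehat\nu^t$ satisfies $|u-x-\bar b_j|\le C\sigma$ unless a reset occurs. A reset has probability $\sigma^2$ in either mode, and the difference is always bounded. Therefore
$$
\mathbb E\big[(u-x-\bar b_j)^2\mid j\big]\le C\sigma^2. \tag{B.4}
$$
For independent $y\sim q_{\widehat\pi^{t-1}}$ and $v\sim\widehat\eta^t$, the pair $(y,\nabla_u\phi_t^\dagger(y,v))$ has law $\widehat\nu^t$. Since $|\sigma v|\le4\sigma$, (B.4) shows that $\nabla_u\phi_{\bar b}$ has $L^2$ error at most $C\sigma$.

Up to terms independent of $b$, the objective in (2.1) equals
$$
\frac1{2\sigma}\sum_{i=1}^N(u_i-x_i-\sigma v_i-b_{j_i})^2.
$$
Thus $\widehat b_j$ is the projection onto $[0,3]$ of the average of $u_i-x_i-\sigma v_i$ over the samples in mode $j$, provided there is at least one. By (B.4) and Jensen's inequality,
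$$
\mathbb E\Delta_t^2\le C\big(\sigma^2+\max(p,1-p)^N\big).
$$
Since $N\ge1/\varepsilon$, condition 3 follows when $\varepsilon$ is small and $\sigma$ is a sufficiently small multiple of it. ∎

We also record the properties claimed in Remark 2.4. Forecasts have densities and convex support, and posteriors have densities. The variables in $\widehat\nu^t$ are uniformly bounded. The class satisfies
$$
|\phi_b|\le5(1+|u|)^2,\qquad \|\nabla_{yu}\phi_b\|=1,\qquad |\nabla_u\phi_b(y,0)|\le5,\qquad |\phi_b-\phi_{b'}|\le|u|\,\|b-b'\|.
$$
The last inequality gives parametric entropy. The strong convexity and smoothness constants both equal $\sigma$, and only their ratio enters [1, Thm. 2.7].

### B.3. Two indistinguishable trajectories

Define the multipliers
$$
A_\tau=\begin{cases}
K/p,& j_\tau=1,\\
Sr,& (j_{\tau-1},j_\tau)=(1,0),\\
r,& (j_{\tau-1},j_\tau)=(0,0).
\end{cases}
$$
From now on the key is uniformly random. Any lower bound on the risk averaged over keys is a lower bound on $\mathcal R_t(\varepsilon)$.

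**Lemma B.2.** *There is $c_1\in(0,1/8]$ with the following property. Fix modes $j_1,\dots,j_t$ with $j_t=1$, and a time $1\le s\le t$. Put $P_\tau=\prod_{s<k\le\tau}A_k$. If*
$$
\sigma\sum_{\tau=s}^t\big(P_\tau+P_\tau^{-1}\big)\le c_1, \tag{B.5}
$$
*then every algorithm with budget $B$ satisfies*
$$
\mathbb E\big[W_1(\widetilde\pi,\pi^t)\mid j_1,\dots,j_t\big]\ge\sigma P_t/32.
$$

*Proof.* All probabilities are conditional on the modes.

*Step 1: Coupling the states.* Build a second trajectory, marked by primes, with the same resets, reset values, and variables $o_\tau$. Set
$$
V'_s=V_s+\tfrac12\pmod 1,\qquad V'_\tau=V_\tau\quad(\tau\ne s),
$$
and, once $\xi_\tau$ and $\xi'_\tau$ have been computed,
$$
w'_\tau=w_\tau+j_\tau(\xi'_\tau-\xi_\tau)\pmod1. \tag{B.6}
$$
Given the past and the other random inputs of step $\tau$, this is a fixed cyclic shift of a uniform element of $\mathbb H$. Hence the primed trajectory has the correct law. The two trajectories agree before time $s$, and $|\xi'_s-\xi_s|=\sigma/2$ because $\sigma/2\in\delta\mathbb Z$.

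Let $\Omega_1$ be the event that, for every $s\le\tau\le t$:

- there is no reset at time $\tau$;
- $w_\tau\in[2\sigma P_\tau,\,1-2\sigma P_\tau)$;
- $U_\tau$ is at distance more than $2\sigma P_\tau+\delta$ from every kink of $\Psi_0$ and $\Psi_1$ in $[0,4]$.

There are at most $C$ such kinks. The variable $g_\tau$ takes each value with probability at most $\delta$, so $U_\tau$ lies in a given interval of length $\ell$ with probability at most $\ell+2\delta$. A union bound and (B.5) give
$$
\mathbb P(\Omega_1^c)\le C\sum_{\tau=s}^t(\sigma P_\tau+\delta)\le Cc_1\le\tfrac14,
$$
provided $c_1$ is small.

*Step 2: Growth of the separation.* Put $D_\tau=(1+j_\tau)|\xi'_\tau-\xi_\tau|$. We claim that, on $\Omega_1$,
$$
\sigma P_\tau/4\le D_\tau\le2\sigma P_\tau\qquad(s\le\tau\le t). \tag{B.7}
$$
This holds at time $s$, since $D_s\in\{\sigma/2,\sigma\}$. Whenever it holds at time $\tau$, no reduction modulo 1 occurs in (B.6). Then (B.1) gives
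$$
x'_\tau=x_\tau,\qquad |g'_\tau-g_\tau|=D_\tau,\qquad \big||U'_\tau-U_\tau|-D_\tau\big|\le\delta. \tag{B.8}
$$

Suppose that (B.7) holds through time $\tau<t$. Both states lie in $[2j_\tau,2j_\tau+2)$, and no kink separates them. Between them, $\Psi_{j_{\tau+1}}$ has slope of modulus $A_{\tau+1}/(1+j_{\tau+1})$. Accounting for rounding,
$$
|D_{\tau+1}-A_{\tau+1}D_\tau|\le(A_{\tau+1}+2)\delta.
$$
Divide by $P_{\tau+1}$ and sum over the steps so far. For small $c_1$,
$$
\Big|\frac{D_{\tau+1}}{P_{\tau+1}}-D_s\Big|\le C\sigma^2\sum_{k=s}^tP_k^{-1}\le Cc_1\sigma\le\frac\sigma4.
$$
This proves (B.7), and hence (B.8), through time $t$.

*Step 3: Coupling the keys.* Give both experiments the same internal randomness for the algorithm. Also use the same independent sensor indices: $\iota_1,\dots,\iota_t$ for the real observations and $\iota_{t+1},\dots,\iota_{t+B}$ for the simulator calls. Let $\Omega_2$ be the event that each of the first $t$ indices differs from all the other indices. Then
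$$
\mathbb P(\Omega_2^c)\le t(t+B)/M=\tfrac14.
$$

On $\Omega_2$, let $\Pi$ exchange $(w_\tau,\iota_\tau)$ and $(w'_\tau,\iota_\tau)$ for each $\tau\le t$. These exchanges are disjoint. Off $\Omega_2$, let $\Pi$ be the identity. Give the second experiment the key $\kappa'=\kappa\circ\Pi$.

Conditional on the trajectories, the indices, and the internal randomness, $\Pi$ is fixed and $\kappa$ is uniform. Hence $\kappa'$ is uniform too, and the two experiments have the same law.

On $\Omega_1\cap\Omega_2$, the real observations agree, by (B.8) and the choice of $\Pi$. Moreover, $\kappa'(w,\iota_k)=\kappa(w,\iota_k)$ for every $w$ and every $k>t$. By induction on the calls, the algorithm asks the same questions, receives the same answers, and returns the same measure in both experiments.

*Step 4: Conclusion.* Since $j_t=1$, the two exact posteriors are supported in $2+g_t+[0,\delta]$ and $2+g'_t+[0,\delta]$. By (B.5), $\delta\le\sigma P_t/8$. On $\Omega_1$, their distance is therefore at least $D_t-\delta\ge\sigma P_t/8$.

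Thus, with probability at least $1/2$, the two losses sum to at least $\sigma P_t/8$. They have the same expectation, which proves the lemma. ∎

### B.4. Lower bound in Theorem 2.2

Choose $p$ so small that the Perron eigenvalue of the matrix $\mathsf M_p$ in (A.2) exceeds $\varrho'$. Take $s=1$. The multipliers are bounded above and away from zero, so (B.5) holds for every mode sequence when $t\le c\log(1/\varepsilon)$.

Conditioning on the previous mode shows that
$$
\binom{\mathbb E[P_t\mathbf 1_{j_t=1}]}{\mathbb E[P_t\mathbf 1_{j_t=0}]}=\mathsf M_p^{t-1}\binom p{1-p}.
$$
The initial vector dominates a positive multiple of the Perron eigenvector. The first entry is therefore at least $c(\varrho')^t$. Averaging Lemma B.2 over the modes and using $\sigma\ge c\varepsilon$ proves the claim. ∎

### B.5. Lower bounds in Theorem 2.3

Taking $p=1/2$ and $s=t$ in Lemma B.2 gives $\mathcal R_t(\varepsilon)\ge c\varepsilon$. This covers $K\le\lambda$.

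In the remaining cases, put $\theta=\theta_*$ if $\lambda<K<K_c$, and $\theta=0$ if $K>K_c$. Since $S=1$, the multipliers are i.i.d. Lemma A.1 provides $p\in(0,1)$ such that
$$
\mathbb EA_t^\theta=1,\qquad \gamma:=\mathbb E[A_t^\theta\log A_t]>0.
$$
In particular, $K/p>1$. Extend the i.i.d. modes to nonpositive times, and define the backward products
$$
Q_k=\prod_{t-k<\tau\le t}A_\tau,\qquad Q_0=1.
$$
Let $\widetilde{\mathbb P}$ be the law under which the modes are i.i.d. Bernoulli with parameter $\widetilde p=p(K/p)^\theta$. On the last $k$ modes, its density with respect to $\mathbb P$ is $Q_k^\theta$.

Under $\widetilde{\mathbb P}$, we have $k^{-1}\log Q_k\to\gamma$ almost surely. Hence there is $C_1\ge1$ with
$$
\widetilde{\mathbb P}\Big(j_t=1,\ \sum_{k\ge0}Q_k^{-1}\le C_1\Big)\ge\widetilde p/2.
$$
Set
$$
c_2=\frac{c_1p}{2KC_1},\qquad J=\min\{k:\sigma Q_k\ge c_2\},\qquad k_0=\Big\lceil\frac2\gamma\log\frac1\sigma\Big\rceil,
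$$
and consider the event
$$
\mathcal E=\Big\{j_t=1,\quad J\le k_0,\quad \sum_{k=0}^JQ_k^{-1}\le C_1\Big\}.
$$
For small $\sigma$, we have $J\ge1$, and the law of large numbers gives $\widetilde{\mathbb P}(\mathcal E)\ge\widetilde p/4$. By the definition of $J$, on $\mathcal E$,
$$
c_2\le\sigma Q_J\le\frac Kp\,c_2=\frac{c_1}{2C_1}\le1.
$$
The event $\mathcal E\cap\{J=k\}$ depends only on the last $k$ modes. Changing measure for each $k\le k_0$ and summing gives
$$
\mathbb P(\mathcal E)=\widetilde{\mathbb E}\big[Q_J^{-\theta}\mathbf 1_{\mathcal E}\big]\ge\widetilde p\,\sigma^\theta/4.
$$

Now let $t>k_0$. For a mode sequence in $\mathcal E$, take $s=t-J$. This choice is allowed because Lemma B.2 conditions on all the modes. By the minimality of $J$, we have $P_{t-k}=Q_J/Q_k\ge1$ for $0\le k\le J$. Thus, for small $\sigma$,
$$
\sigma\sum_{\tau=s}^tP_\tau\le\sigma Q_JC_1\le\frac{c_1}2,
\qquad
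\sigma\sum_{\tau=s}^tP_\tau^{-1}\le\sigma(k_0+1)\le\frac{c_1}2.
$$
Lemma B.2 applies with $\sigma P_t\ge c_2$. Consequently,
$$
\mathcal R_t(\varepsilon)\ge\frac{c_2}{32}\,\mathbb P(\mathcal E)\ge c\,\varepsilon^\theta.
$$
This proves the lower bounds in cases 2 and 3. ∎

## C. Proof of Proposition 2.5

The density $\ell$ of $\sigma V_t$ satisfies $|\ell'|\le\ell/\sigma$ and $|\ell''|\le\ell/\sigma^2$. Every forecast density $\eta$ is a mixture of translates of $\ell$ by points of $[-1,1]$. Hence
$$
|(\log\eta)'|\le1/\sigma,\qquad |(\log\eta)''|\le2/\sigma^2.
$$
Take $\varsigma\le\sigma/2$. The posterior potential
$$
H_y(u)=\frac{(u-y)^2}{2\varsigma^2}-\log\eta(u)
$$
then satisfies $H_y''\ge1/(2\varsigma^2)$. By the Brascamp–Lieb inequality, the posterior has Poincaré constant, and hence variance, at most $2\varsigma^2$. Since $H_y'$ has posterior mean zero, the posterior mean of $u$ is within $\varsigma^2/\sigma$ of $y$. Thus the posterior mean of $|u-y|$ is at most $2\varsigma$.

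*Lipschitz constants.* For $s>0$,
$$
H'_{y+s}(u)\le H'_y(u)\le H'_{y+s}(u+2s).
$$
These are monotone likelihood ratio comparisons. They show that every posterior quantile increases by an amount in $[0,2s]$ when $y$ increases by $s$. The learned maps do not depend on $y$, so $L=2$. Coupling the noises gives $C'=3$, and thus $K=12$.

*Stability.* Any two of the translates of $\ell$ have ratio at most $\mathrm e^{2/\sigma}$. Together with the bound on $\ell'$, this gives
$$
\Big|\log\frac{\mathcal A\mu}{\mathcal A\mu'}\Big|\le\min\Big(\frac2\sigma,\ \frac{3\mathrm e^{2/\sigma}}\sigma W_1(\mu,\mu')\Big).
$$
Conditioning at most doubles this bound. The posterior densities $\rho,\rho'$ therefore satisfy $|\rho/\rho'-1|\le C_\sigma W_1(\mu,\mu')$, where $C_\sigma$ depends only on $\sigma$. By duality,
$$
W_1(\rho,\rho')\le\int|u-y|\,|\rho-\rho'|\,du\le2\varsigma C_\sigma W_1(\mu,\mu').
$$
For small $\varsigma$, condition 1 holds with $S=1$.

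*Poincaré inequalities and one-step error.* Poincaré constants are subadditive under convolution, and an $l$-Lipschitz map multiplies them by at most $l^2$; see [1, Sec. 3.3]. The logistic law $\ell$ has constant $C\sigma^2$. The forecast $\widehat\eta^{t+1}$ is the image of $\widehat\eta^t$ under a $3/4$-Lipschitz map, convolved with $\ell$. Hence all forecasts $\widehat\eta^t$ and their predictive laws have Poincaré constant at most $C\sigma^2$. Their means lie in $[-1,1]$, so their moments are uniformly bounded. The conditions on the fixed class $\mathcal F$ are immediate.

If $\bar m$ is the mean of $\widehat\eta^t$, the choice $\bar b=3\bar m/4$ has $L^2$ map error at most $C\sigma$, because $\widehat\eta^t$ has variance at most $C\sigma^2$. The fitted parameter is the projection onto $[-1,1]$ of the average of $u_i-v_i/4$, whose mean is $\bar b$. Thus $\mathbb E\Delta_t\le C\sigma=CN^{-1/2}$.

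*Filtering error.* By induction, $\widehat\pi^n$ is independent of the real observations. The exact posterior mean $m_n$ has a symmetric law. Writing $\widehat m_n$ for the mean of $\widehat\pi^n$, we obtain
$$
\mathbb E\,W_1(\widehat\pi^n,\pi^n)\ge\mathbb E|\widehat m_n-m_n|\ge\mathbb E|m_n|\ge\mathbb E|U_n|-2\varsigma.
$$
Consider the event
$$
1\le V_1\le2,\qquad \sum_{k\ge2}3^{-k}|V_k|\le\tfrac14.
$$
It has a fixed positive probability, since the series is independent of $V_1$ and has mean $(\log2)/3<1/4$. On this event, $|U_t|\le1/3$ for all $t<n$, so $\psi$ acts linearly and
$$
U_n=\sum_{k=1}^n3^{-k}V_k\ge\tfrac1{12}.
$$
Hence $\mathbb E|U_n|\ge c$, and taking $\varsigma$ small completes the proof. ∎
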